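# A Cube-Root Approximation Threshold under Randomized ETH for Minimum-Size Majoritary Reasons of Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A majoritary reason explains a prediction of a random forest by fixing enough features to force the votes of a majority of its trees. Bounia (UAI 2025) proposed a greedy algorithm for minimum-size reasons of this kind, including reasons restricted to the decision paths, and suggested that a logarithmic guarantee is attainable. We determine the best polynomial dependence on the number $m$ of trees, assuming the randomized Exponential Time Hypothesis (rETH). We first give an unconditional, deterministic polynomial-time algorithm with ratio $O(m^{1/3}\log m\,\log|F|)$, where $|F|$ is the number of nodes of the forest. We then prove that, under rETH, no polynomial-time algorithm achieves ratio $m^{1/3-\varepsilon}\,2^{(\log|F|)^{1-\varepsilon}}$ for any fixed $\varepsilon>0$. Both results hold with and without the path restriction. The lower bound uses only monotone trees, whose size may be superpolynomial in $m$. We also show unconditionally that the greedy algorithm can lose a factor $\Omega(m/\log m)$.

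## 1 INTRODUCTION

A random forest classifies an instance by a vote among decision trees. Each vote can be read from one path, but the union of these paths is usually too long to serve as an explanation. Formal explainability looks instead for a small set of feature values that guarantees the prediction.

Checking that a set of values guarantees the output of a forest is coNP-complete. Audemard et al. [1] therefore introduced *majoritary reasons*, which guarantee the individual votes of a majority of the trees and can be checked efficiently. Finding a smallest one (`minMAJ`) is NP-hard, already for one tree [1, 2]. Bounia [5] proved the same for reasons restricted to features on the decision paths (`PminMAJ`) and gave a greedy algorithm based on counting errors. Its guarantee depends on the instance, and [5] conjectures that a bound of order $\log n$ is possible, where $n$ is the number of features. Greedy guarantees have since been obtained for global explanations [3], which are a different problem.

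A single tree gives a hitting set problem [15], which has a logarithmic approximation. In a forest one must also choose *which* trees to force. We ask how much this choice costs as the number $m$ of trees grows.

The closest known answer concerns Minimum $k$-Union, the case where every tree is a conjunction. Chlamtáč, Dinitz and Makarychev [6] approximate it within $O(m^{1/4+\varepsilon})$. They show that the exponent $1/4$ is optimal under the hypergraph Dense-versus-Random conjecture, an average-case assumption. The covering problem for general trees is studied under the name Partial Scenario Set Cover by Dimant and Krumke [8]. For general forests, allowing logarithmic factors in the input size, we know of no earlier upper bound with exponent below $1/2$ and no earlier lower bound with exponent above $1/4$.

**Contributions and Main Motivation.** We show that under rETH the correct exponent is $1/3$.

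- Theorem 1 gives an $O(m^{1/3}\log m\,\log|F|)$-approximation for `minMAJ` and `PminMAJ`. By comparison, the greedy algorithm of [5] can lose $\Omega(m/\log m)$ (Proposition 2).
- Theorem 2, our main result, excludes every smaller exponent under rETH, even with an extra factor $2^{(\log|F|)^{1-\varepsilon}}$. Under this worst-case assumption, no polynomial-time algorithm meets the conjectured logarithmic bound on forests, and the exponent is strictly larger than that of Minimum $k$-Union.
- Corollary 1 gives the same threshold for minimum-size sufficient reasons of forests with an odd number of monotone trees.

The algorithm follows a pattern used in [6] and in the cube-root algorithm of Chlamtáč, Makarychev and Vakilian for Red-Blue Set Cover [7]: pay for the frequently used elements, then guess one element of an optimal solution. Since a tree can be forced in many ways, we use a dual linear program to define how much it uses each feature.

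The lower bound starts from the random subsets of clauses of Dinur and Manurangsi [10]. We add hashed consistency tests, which keep the number of trees small, and an agreement argument for nearly linear lists of local assignments. That argument is related in spirit to the counting of walks with conflicts by Janzer [12].

## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ is in base 2. For a nonnegative vector $u$ and a set $C$ of indices, $u(C)=\sum_{i\in C}u_i$, and $|u|$ is the sum of all coordinates.

### 2.1 FORESTS AND THEIR EXPLANATIONS

A decision tree on $n$ Boolean features has leaves labeled 0 or 1 and tests each feature at most once per path. It is *monotone* if the function it computes is nondecreasing. A forest $F$ is a list $T_1,\dots,T_m$ of trees, and $F(x)=1$ exactly when more than $m/2$ of them output 1. Its size $|F|$ is its total number of nodes.

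Fix an instance $x$. Let $F^x$ be the set of indices of the trees that output $F(x)$ on $x$. Let $V_x^{\rm path}$ be the set of features that these trees test on the paths followed by $x$.

**Definition 1.** A set $S\subseteq[n]$ *secures* $T_j$ if $T_j(y)=F(x)$ for every $y$ that agrees with $x$ on $S$. It is *feasible* if it secures at least $k=\lfloor m/2\rfloor+1$ trees. A *majoritary reason* is an inclusion-minimal feasible set.

We seek a smallest feasible $S\subseteq V$, where $V=[n]$ for `minMAJ` and $V=V_x^{\rm path}$ for `PminMAJ`. Its size is denoted $\mathrm{opt}$. We assume that the vote on $x$ is not tied, so $V$ itself is feasible.

A *sufficient reason* is an inclusion-minimal $S$ such that $F(y)=F(x)$ whenever $y$ agrees with $x$ on $S$. Finding a smallest one is the problem `minPI`.

### 2.2 TOOLS AND HYPOTHESIS

We use three published results.

**Fact 1** (Lovász [13]). If $u\ge0$ satisfies $u(C)\ge1$ for each of $s\geq 1$ sets $C$, then the greedy hitting set algorithm finds a set of size at most $(1+\ln s)|u|$ that meets all of them.

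**Fact 2** (Motzkin and Straus [14]). Let $\nu\ge0$ be a weight function on the vertices of a simple graph with no clique of more than $t$ vertices. The sum of $\nu(u)\nu(v)$ over ordered adjacent pairs is at most $(1-1/t)|\nu|^2$.

**Fact 3** ([4, 9]; see [10, Theorem 6]). There are a constant $\gamma\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $M\le N(\log N)^{O(1)}$ clauses with the following property. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become *$\gamma$-unsatisfiable*, meaning that every assignment falsifies more than $\gamma M$ clauses.

The hypothesis rETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $O(2^{cN})$. By the sparsification lemma [11], this is equivalent to the version that counts variables. With Fact 3, it implies that for no $\delta>0$ can such an algorithm distinguish satisfiable from $\gamma$-unsatisfiable formulas with $M$ clauses in time $2^{O(M^{1-\delta})}$.

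## 3 PROBLEM FORMULATION

**Main idea.** Each tree defines a hitting set instance, and a feasible set must solve $k$ of these instances.

For each leaf of $T_j$ whose label differs from $F(x)$, form the set of features in $V$ on which the path to that leaf disagrees with $x$. Let $\mathcal C_j$ be the family of these sets. There are at most $|F|$ sets in total. The following observation underlies the encoding in [1].

**Proposition 1.** A set $S\subseteq V$ secures $T_j$ if and only if it meets every $C\in\mathcal C_j$.

*Proof.* A leaf is reached by some $y$ agreeing with $x$ on $S$ exactly when its path disagrees with $x$ on no feature of $S$. ∎

The algorithm of [5] works with a potential instead. For an infeasible $S$, the potential is the number of pairs $(j,y)$ with $j\in F^x$, $y$ agreeing with $x$ on $S$, and $T_j(y)\ne F(x)$. For a feasible $S$ it is zero. The algorithm repeatedly adds the feature that lowers the potential most, and finally deletes redundant features.

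**Proposition 2.** There are forests on which this algorithm has ratio $\Omega(m/\log m)$ and $\Omega(n/\log n)$, for both choices of $V$.

*Proof.* Let $h\ge2$ and $s=2^{h-2}$. Take $s$ trees that each output a different single feature, $s$ copies of the conjunction of $h$ further features, and one constant tree 1. Let $x$ be all ones. Then $m=2s+1$, $n=s+h$ and $V_x^{\rm path}=[n]$. The $h$ features of the conjunction form a feasible set.

Suppose that the current set contains only single-tree features, and not all of them. All candidate extensions have the same size. Those that are infeasible are therefore ranked by the sum of the trees' error probabilities under a uniform completion. A new single-tree feature lowers this sum by $1/2$. A feature of the conjunction lowers it by $s2^{-h}=1/4$ and does not make the set feasible. The algorithm thus selects all $s$ single-tree features, and none is redundant. Its ratio is at least $s/h$. ∎

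This is consistent with the bound of [5, Theorem 1], which involves the logarithm of a ratio of model counts and can be linear in $n$.

## 4 APPROXIMATION ALGORITHM

A vector $u\in\mathbb R_{\ge0}^V$ *covers* tree $j$ if $u(C)\ge1$ for all $C\in\mathcal C_j$. We build a vector that covers $k$ trees and round it once. Put $g=\lceil m^{1/3}\rceil$.

### 4.1 MAKING PROGRESS

**Lemma 1.** Let $R\subseteq F^x$, $w\in[0,1]^R$ and $B,W>0$ be given. Suppose that some subset of $V$ of size at most $B$ secures trees of $R$ with total weight at least $W$. Then one can find in polynomial time a vector $u$ with $|u|\le 2B\,w(R)/W$ that covers at least $W/2$ trees of $R$.

*Proof.* Maximize $\sum_{j\in R}w_jy_j$ subject to $v\ge0$, $|v|\le B$, $0\le y_j\le1$, and $v(C)\ge y_j$ for $j\in R$ and $C\in\mathcal C_j$. The optimum is at least $W$. Put $\theta=W/(2w(R))$. The trees with $y_j<\theta$ contribute at most $W/2$, and every other tree contributes at most 1. Hence at least $W/2$ trees have $y_j\ge\theta$, and $u=v/\theta$ covers them. ∎

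**Lemma 2.** Let $R\subseteq F^x$ and integers $B,r\ge1$ be given. Suppose that some $S^*\subseteq V$ of size at most $B$ secures $r$ trees of $R$. Then one can find in polynomial time a set $J\subseteq R$ with $1\le|J|\le r$ and a vector $u$ covering all trees of $J$, such that
$$|u|\le 16\,gB\,|J|/r.$$

*Proof.* Let $J^*\subseteq R$ consist of $r$ trees secured by $S^*$. Put $c=gB/r$ and $\Lambda=m/r$. Solve the following program, whose variables are nonnegative vectors $v,v_j\in\mathbb R^V$ and nonnegative scalars $z_j$:
$$\min\ \Lambda|v|+\sum_{j\in R}\big(|v_j|+c\,z_j\big)\qquad\text{s.t.}\quad v(C)+v_j(C)+z_j\ge1\quad(j\in R,\ C\in\mathcal C_j).$$
Also solve its dual, which maximizes the sum of variables $y_{j,C}\ge0$. With $\lambda_{j,i}=\sum_{C\in\mathcal C_j:\,i\in C}y_{j,C}$, the dual constraints are
$$\lambda_{j,i}\le1,\qquad \sum_{j\in R}\lambda_{j,i}\le\Lambda,\qquad \sum_{C\in\mathcal C_j}y_{j,C}\le c .$$

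Setting every $z_j=1$ gives a solution of cost at most $mc$, so the optimal solution has $|v|\le mc/\Lambda=gB$. It also has $|v_j|\le c$, since otherwise replacing $(v_j,z_j)$ by $(0,1)$ would improve it.

*Case 1: at least $r/2$ trees have $z_j=0$.* Let $J$ consist of $\lceil r/2\rceil$ of them. The vector $u=v+\sum_{j\in J}v_j$ covers $J$, and
$$|u|\le gB+c|J|\le3gB|J|/r.$$

*Case 2: fewer than $r/2$ trees have $z_j=0$.* Then more than $r/2$ trees of $J^*$ have $z_j>0$. By complementary slackness, each of them has $\sum_Cy_{j,C}=c$. Since $S^*$ meets every $C\in\mathcal C_j$ for $j\in J^*$,
$$\sum_{i\in S^*}\sum_{j\in J^*}\lambda_{j,i}=\sum_{j\in J^*}\sum_{C\in\mathcal C_j}y_{j,C}\,|C\cap S^*|\ \ge\ \frac{rc}2=\frac{gB}2 .$$
So for some $i\in S^*$ the weights $w_j=\lambda_{j,i}\in[0,1]$ satisfy $w(J^*)\ge g/2$ and $w(R)\le m/r$. In particular, $r\ge g/2$.

Run the procedure of Lemma 1 with $W=g/2$ for each $i\in V$ whose weights are not all zero. At least one run returns a vector $u$ that covers at least $g/4$ trees and has $|u|\le4Bm/(rg)$. Let $J$ consist of $\lceil g/4\rceil\le r$ of these trees. Then $|u|/|J|\le16Bm/(rg^2)\le16gB/r$. ∎

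### 4.2 THE ALGORITHM

**Algorithm 1: Cube-Root Approximation**

1. If the empty set is feasible, return it.
2. For $B=1,\dots,|V|$:
   - Set $R\leftarrow F^x$, $r\leftarrow k$ and $U\leftarrow0$.
   - While $r>0$, run the procedure of Lemma 2. If it finds no pair $(J,u)$ as stated there, abandon this $B$. Otherwise set $R\leftarrow R\setminus J$, $r\leftarrow r-|J|$ and $U\leftarrow U+u$.
   - Compute a greedy hitting set $S_B$ of $\bigcup_{j\in F^x\setminus R}\mathcal C_j$.
3. Take the smallest $S_B$, delete features while it remains feasible, and return it.

**Theorem 1.** For both `minMAJ` and `PminMAJ`, Algorithm 1 runs in deterministic polynomial time and returns a majoritary reason contained in $V$ of size at most
$$16\,\lceil m^{1/3}\rceil\,(1+\ln m)(1+\ln|F|)\cdot\mathrm{opt}.$$

*Proof.* The algorithm solves polynomially many linear programs of polynomial size. Every completed run removes $k$ trees from $R$, so its set $S_B$ is feasible.

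Consider $B=\mathrm{opt}\ge1$. After $k-r$ trees have been removed, an optimal set still secures at least $r$ trees of $R$. Lemma 2 therefore applies at every step. Since $|J|/r\le\sum_{i=r-|J|+1}^{r}1/i$, the final vector satisfies $|U|\le16gB(1+\ln k)$. It covers every removed tree, and Fact 1 gives the bound. ∎

**Discussion on the approximation bound.** Case 1 loses a factor of order $g$ and Case 2 a factor of order $m/g^2$, which balance at $g=m^{1/3}$. We now show that this exponent belongs to the problem itself.

## 5 HARD INSTANCES

**Theorem 2.** Assume rETH and fix $\varepsilon\in(0,1/3)$. No bounded-error randomized polynomial-time algorithm approximates `minMAJ` or `PminMAJ` within
$$m^{1/3-\varepsilon}\cdot2^{(\log|F|)^{1-\varepsilon}}.$$
This holds even if $m$ is odd, all trees are monotone, $x$ is all ones, $F(x)=1$ and $V_x^{\rm path}=[n]$.

We turn a formula into a forest with $\Theta(K^3)$ trees. A satisfiable formula gives a feasible set of size $K$. For a $\gamma$-unsatisfiable formula, every feasible set has size nearly $K^2$.

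### 5.1 CONSTRUCTION

Decreasing $\varepsilon$ strengthens the theorem, so assume that it is rational. Fix the constants
$$a=\lceil1/\varepsilon\rceil,\qquad D=10a,\qquad I=6a+2,\qquad L=2^ID,\qquad\delta=\frac{\varepsilon}{4(L+2)}.$$
Let $\Phi$ be a 3-CNF formula with $M$ clauses. Throughout, $M$ is sufficiently large, and asymptotic notation refers to $M\to\infty$. Put
$$q=2^{\lceil M^{1-\varepsilon/2}\rceil},\qquad K=q^a,\qquad\alpha=\frac1{\lceil M^{\delta}\rceil},\qquad t=\Big\lceil\frac4{\alpha\gamma}\Big\rceil,\qquad\eta=\frac{\gamma}{t^2}.$$
Note that $t=O(M^\delta)$ and $\ln K=O(M^{1-\varepsilon/2})$, while $q$ exceeds every fixed polynomial in $M$.

**Random choices.** Make the following choices independently.

1. For each *site* $p\in[K]$, form a set $A_p$ by including each clause with probability $\alpha$. Let $\mathrm{var}(A_p)$ be the set of variables in these clauses.
2. For each *test* $e\in[K^2]$, choose a uniform set $Z_e$ of $D$ sites. Put $U_e=\bigcap_{p\in Z_e}\mathrm{var}(A_p)$.
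3. For each test $e$, choose a uniform function $h_e:\{0,1\}^{U_e}\to[K]$.

**Features.** There is one feature $(p,\sigma)$ for each site $p$ and each assignment $\sigma$ to $\mathrm{var}(A_p)$ that satisfies $A_p$. If $p\in Z_e$, the *key* of this feature in test $e$ is $\sigma|_{U_e}$, and its *hash* in $e$ is $h_e(\sigma|_{U_e})$.

**Trees.** For each $e\in[K^2]$ and $b\in[K]$, the *test tree* $T_{e,b}$ computes
$$T_{e,b}(y)=\bigwedge_{p\in Z_e}\ \bigvee_{\sigma:\ h_e(\sigma|_{U_e})=b}y_{(p,\sigma)},$$
where an empty disjunction is 0. The tree scans each disjunction until it finds a 1 and then moves to the next. The $D$ disjunctions use disjoint features, so no path repeats a feature.

Add one tree computing the conjunction of all features, and $K^3-2K^2+2$ constant trees 1. Then $m=2K^3-2K^2+3$ is odd, and a majority requires exactly $K^2$ trees besides these constant trees. Let $x$ be all ones. When $F(x)=1$, the conjunction tree ensures that $V_x^{\rm path}=[n]$. In that case $S$ secures $T_{e,b}$ exactly when it contains, at each site of $Z_e$, a feature with hash $b$ in $e$.

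**Lemma 3.** If $\Phi$ is satisfiable, then $F(x)=1$ and $\mathrm{opt}\le K$.

*Proof.* Given a satisfying assignment $\psi$, select its restriction at each site. For every test $e$, setting these $K$ features to 1 forces $T_{e,b}=1$ for $b=h_e(\psi|_{U_e})$. ∎

### 5.2 PROPERTIES OF THE RANDOM CHOICES

Given a set $S$ of features, call a site *heavy* if $S$ contains more than $K/q$ of its features, and *light* otherwise. Let $Q_e(S)$ be the set of keys in $e$ of the features of $S$ at light sites of $Z_e$. Thus $|Q_e(S)|\le DK/q$. Call $(e,b)$ *accidental* for $S$ if $h_e$ maps at least $5a$ distinct keys of $Q_e(S)$ to $b$.

**Lemma 4.** With probability $1-o(1)$, all of the following hold.

- **(P1)** Every $A_p$ has at most $2\alpha M$ clauses.
- **(P2)** For any $t$ distinct sites, at most $\gamma M/2$ clauses lie in none of their sets $A_p$.
- **(P3)** Let $X$ be any set of at least $\eta M$ clauses. Let $W_1,\dots,W_M$ be any pairwise disjoint nonempty sets of at most $L$ sites each. Then $X\cap\bigcap_{p\in W_i}A_p\ne\emptyset$ for some $i$.
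- **(P4)** Any two distinct sites lie together in at most $M$ tests.
- **(P5)** For every set $Y$ of at most $K/q$ sites, fewer than $K/q$ tests have $|Z_e\cap Y|\ge5a$.
- **(P6)** For every set $S$ of at most $K^2/q^2$ features, fewer than $K^2/q$ pairs are accidental.

*Proof.* We show that each failure probability is $o(1)$.

(P1) Chernoff's inequality gives the bound $Ke^{-\alpha M/3}$.

(P2) A union bound over the sites and the set of missed clauses gives
$$K^t2^M(1-\alpha)^{t\gamma M/2}\le\exp(t\ln K-M),$$
and $t\ln K=o(M)$.

(P3) Fix $X$ and the sets $W_i$. The events $c\in\bigcap_{p\in W_i}A_p$, for $c\in X$ and $i\in[M]$, are independent. Each has probability at least $\alpha^L$. The union bound is
$$2^MK^{LM}\exp(-\alpha^L\eta M^2)\le\exp\big(M(1+L\ln K-\alpha^L\eta M)\big).$$
Here $\alpha^L\eta M=\Theta(M^{1-\varepsilon/4})$ dominates $L\ln K$.

(P4) A test contains a given pair with probability at most $(D/K)^2$. The union bound is $K^2\binom{K^2}{M}(D/K)^{2M}\le K^2D^{2M}/M!$.

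(P5) Put $s=K/q$. It suffices to consider $|Y|=s$. A test has at least $5a$ sites in $Y$ with probability at most $2^Dq^{-5a}=2^DK^{-5}$. A union bound over $Y$ and over $s$ distinct tests gives $(K\cdot K^2\cdot2^DK^{-5})^s$.

(P6) Fix the sets $A_p$ and $Z_e$, with (P1) holding. This fixes the features, and $n\le K2^{6\alpha M}<2^M$. Fix $S$. The sets $Q_e(S)$ do not depend on the hash functions.

An accidental pair has a witness consisting of $e$, $b$ and a $5a$-subset of $Q_e(S)$ mapped to $b$. There are at most $K^3(DK/q)^{5a}$ candidate witnesses. Witnesses of distinct accidental pairs use disjoint entries of the hash tables. Any $s'$ candidates that use disjoint entries are all valid with probability $K^{-5as'}$. For $s'=K^2/q$, the probability of having $s'$ accidental pairs is therefore at most
$$\big(K^3D^{5a}q^{-5a}\big)^{s'}=\big(D^{5a}K^{-2}\big)^{s'}\le2^{-K^2/q}.$$
There are at most $(n+1)^{K^2/q^2}\le2^{MK^2/q^2}$ choices of $S$, and $M=o(q)$. ∎

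### 5.3 FROM A SMALL REASON TO AN AGREEMENT GRAPH

In this subsection and the next, assume (P1)–(P6).

**Definition 2.** An *agreement graph* is a multigraph on a nonempty set of features, with each edge marked by a test, such that:

1. the ends of an edge marked $e$ lie at distinct sites of $Z_e$ and have the same key in $e$;
2. the edges at any one vertex have distinct marks.

**Lemma 5.** Suppose that $F(x)=1$ and that some feasible set $S$ has size at most $K^2/q^2$. Then there is an agreement graph with at most $K^3$ edges and minimum degree at least $q$.

*Proof.* The set $S$ secures at least $K^2-1$ test trees. It has at most $K/q$ heavy sites. By (P5), fewer than $K/q$ tests contain $5a$ or more heavy sites, and these tests account for fewer than $K^2/q$ trees. Discard these trees and the trees of accidental pairs. By (P6), at least $K^2-1-2K^2/q\ge K^2/2$ secured test trees remain.

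Let $T_{e,b}$ be one of them. At each of $5a$ light sites of $Z_e$, choose a feature of $S$ with hash $b$. Since $(e,b)$ is not accidental, two of the chosen features have the same key. Join one such pair by an edge marked $e$.

A feature and a test determine $b$, and we create only one edge for each $(e,b)$. The edges at a vertex therefore have distinct marks. The number of edges is at most $K^3$ and at least $K^2/2\ge q|S|$. Repeatedly delete vertices of degree less than $q$. This removes fewer than $q|S|$ edges, so a nonempty graph remains. ∎

### 5.4 AGREEMENT GRAPHS ARE SPARSE

For features $u=(p,\sigma)$ and $v=(p',\sigma')$, let $X(u,v)$ be the set of clauses of $\Phi$ that contain a variable on which $\sigma$ and $\sigma'$ are both defined and differ. Call $u$ and $v$ *far* if $|X(u,v)|\ge\eta M$.

We first show that far pairs are common. We then show that all short walks between a far pair must use one of a few sites.

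**Lemma 6.** Let $\Phi$ be $\gamma$-unsatisfiable, and let $\nu\ge0$ be a weight function on features. The sum of $\nu(u)\nu(v)$ over ordered pairs that are far or lie at the same site is at least $|\nu|^2/t$.

*Proof.* Join two features if they lie at distinct sites and are not far. By Fact 2, it suffices to show that this graph has no clique $u_1,\dots,u_t$.

Suppose that it has one. Give each variable its value in the first $u_i$ that defines it, and give undefined variables arbitrary values. Consider a clause that belongs to $A_p$ for the site $p$ of some $u_i$ and lies in no set $X(u_j,u_{j'})$. Our assignment agrees with $u_i$ on the variables of this clause and hence satisfies it. By (P2), at most $\gamma M/2+\binom t2\eta M\le\gamma M$ clauses are falsified, a contradiction. ∎

A walk in an agreement graph specifies both its vertices and its edges, and either may repeat. Its *trace* is the union of the sets $Z_e$ over the marks of its edges. For a walk of positive length, the trace contains the sites of all its vertices.

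**Lemma 7.** Let $u,v$ be far vertices of an agreement graph. There is a set $Y$ of at most $LM$ sites, excluding the sites of $u$ and $v$, that meets the trace of every walk from $u$ to $v$ of length at most $2^I$.

*Proof.* For such a walk, let $W$ be its trace with the sites of $u$ and $v$ removed. Then $|W|\le2^ID=L$.

No clause $c\in X(u,v)$ belongs to $A_p$ for all $p\in W$. To see this, suppose that $c$ does, and let $\xi$ be a variable of $c$ on which $u$ and $v$ differ. Then $\xi\in\mathrm{var}(A_p)$ for every $p$ in the trace, including the sites of $u$ and $v$. Thus $\xi\in U_e$ for every mark $e$ on the walk. Consecutive vertices consequently agree on $\xi$, and so do $u$ and $v$, a contradiction.

In particular, $W$ is nonempty. By (P3), a maximal pairwise disjoint family of such sets $W$ has fewer than $M$ members. Its union is the required set $Y$. ∎

**Lemma 8.** If $\Phi$ is $\gamma$-unsatisfiable, no agreement graph with at most $K^3$ edges has minimum degree at least $q$.

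*Proof.* Suppose that such a graph exists, with $E\le K^3$ edges. Consider the random walk that follows a uniform incident edge at each step.

*Two estimates.* By (P4) and Definition 2, at most $M$ edges at a vertex have a mark whose test contains a prescribed other site. This has two consequences.

- **(E1)** From any vertex, one step ends at a prescribed site with probability at most $M/q$. For the vertex's own site, the probability is zero.
- **(E2)** If a walk of length $\ell$ starts at a site outside $Y$, its trace meets $Y$ with probability at most $\ell|Y|M/q$. Indeed, as long as the trace avoids $Y$, the current site is outside $Y$, so the next test meets $Y$ with probability at most $|Y|M/q$.

*Masses of walks.* Put $\pi(u)=\deg(u)/(2E)$. For a walk $\omega$ with vertices $v_0,\dots,v_\ell$, where $\ell\ge1$, define
$$P(\omega)=\prod_{0\le j<\ell}\frac1{\deg(v_j)},\qquad \mathrm{mass}(\omega)=\pi(v_0)P(\omega)=\frac1{2E}\prod_{0<j<\ell}\frac1{\deg(v_j)}.$$
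Mass is invariant under reversal, and the walks of any fixed length have total mass 1.

Let $\Omega_0$ consist of all walks of length 1. For $0\le i<I$, let $\Omega_{i+1}$ consist of the walks of length $2^{i+1}$ whose two halves belong to $\Omega_i$ and whose ends are far. Each family is closed under reversal. Write $\Omega_i[u,v]$ for its walks from $u$ to $v$. Set
$$\beta_0=1,\qquad\beta_{i+1}=\frac{\beta_i^2}{2t},\qquad\theta_i=2K^3q^{-i/2}.$$
Since $I$ is constant, $\beta_I=(2t)^{1-2^I}$ is at least an inverse polynomial in $M$. Hence $\beta_i>M/q$ for all $i\le I$.

We prove by induction that, for $0\le i\le I$,
$$\text{(a)}\quad\mathrm{mass}(\Omega_i)\ge\beta_i,\qquad\qquad\text{(b)}\quad\mathrm{mass}(\Omega_i[u,v])\le\theta_i\,\pi(u)\pi(v)\ \text{ for all }u,v.$$

*Base case.* Statement (a) is immediate. For (b), we have $\mathrm{mass}(\Omega_0[u,v])\le\pi(u)$ and $2K^3\pi(v)\ge1$.

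*Induction step.* Assume (a) and (b) for some $i<I$, and define
$$\nu_w(v)=\sum_{\omega\in\Omega_i[w,v]}P(\omega).$$
The hypotheses say that $\sum_w\pi(w)|\nu_w|\ge\beta_i$ and that $\nu_w(v)\le\theta_i\pi(v)$.

To prove (a), consider the walks from $u$ to $v$ with midpoint $w$ and both halves in $\Omega_i$. Reversing the first half shows that their total mass is $\pi(w)\nu_w(u)\nu_w(v)$. Apply Lemma 6 to each $\nu_w$. The walks with both halves in $\Omega_i$ whose ends are far or lie at the same site have mass at least
$$\frac1t\sum_w\pi(w)|\nu_w|^2\ \ge\ \frac{\beta_i^2}{t}=2\beta_{i+1},$$
by Jensen's inequality. By (E1), applied to the last step, the walks of length $2^{i+1}$ whose ends lie at the same site have mass at most $M/q<\beta_{i+1}$. Removing them proves (a) for $i+1$.

To prove (b), we may assume that $u$ and $v$ are far, since otherwise $\Omega_{i+1}[u,v]$ is empty. Take $Y$ from Lemma 7. Every walk in $\Omega_{i+1}[u,v]$ has a half whose trace meets $Y$. The walks whose first half does so have mass at most
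$$\sum_{\omega}\pi(u)P(\omega)\,\nu_{\mathrm{end}(\omega)}(v)\ \le\ \pi(u)\cdot\frac{2^iLM^2}{q}\cdot\theta_i\pi(v).$$
Here $\omega$ ranges over the walks of length $2^i$ from $u$ whose trace meets $Y$, and the inequality uses (E2). The set $Y$ also excludes the site of $v$, so reversal gives the same bound for the second half. Since $2^ILM^2/q\le q^{-1/2}$, adding the two bounds proves (b) for $i+1$.

*Contradiction.* Summing (b) over all $u,v$ at level $I$ and using (a) gives
$$\beta_I\le\theta_I=2q^{3a}q^{-(3a+1)}=2/q.$$
This contradicts $\beta_I>M/q$. ∎

### 5.5 PROOF OF THEOREM 2

Suppose that an approximation algorithm as in the theorem exists. Given $\Phi$, sample the sets $A_p$, and reject if (P1) fails or some site has no feature. Otherwise build $F$, and reject if $F(x)=0$. The instance now satisfies all the restrictions in the theorem, and its `minMAJ` and `PminMAJ` problems coincide. Run the algorithm, and accept exactly when it returns a feasible set of size at most $K^2/q^2$.

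*Running time.* By (P1), each site has at most $2^{6\alpha M}$ features, and each hash table has at most that many entries. Each test tree has at most $(2^{6\alpha M}+1)^D$ leaves. The size of $F$ and the total running time are therefore at most
$$K^{O(1)}2^{O(\alpha M)}=2^{O(M^{1-\delta})}.$$
In particular, $\log|F|\le M$.

*Satisfiable formulas.* We have $m\le2K^3$ and $K^\varepsilon\ge q$. The approximation ratio is thus at most
$$2K^{1-3\varepsilon}\,2^{M^{1-\varepsilon}}\le\frac{2K}{q^3}\,2^{M^{1-\varepsilon}}\le\frac K{q^2}.$$
By Lemma 3, we accept whenever (P1) holds and the algorithm succeeds.

*$\gamma$-unsatisfiable formulas.* By Lemmas 5 and 8, we reject whenever (P1)–(P6) hold. By Lemma 4, this happens with probability $1-o(1)$.

We have distinguished the two cases with bounded error in time $2^{O(M^{1-\delta})}$, which contradicts rETH. ∎

### 5.6 CONSEQUENCES

The conjunction tree tests every feature, so $n\le|F|$ in the hard instances. Under rETH, Theorem 2 therefore also excludes a polynomial-time $O(\log n)$-approximation for forests. The result extends to sufficient reasons as follows.

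**Corollary 1.** For forests with an odd number of monotone trees, `minPI` admits the approximation of Theorem 1 and, under rETH, obeys the lower bound of Theorem 2.

*Proof.* Given $S$, let $y$ agree with $x$ on $S$ and equal $1-F(x)$ elsewhere. By monotonicity, $S$ guarantees the output of the forest exactly when $F(y)=F(x)$, and $S$ secures $T_j$ exactly when $T_j(y)=F(x)$. Since $m$ is odd, $F(y)=F(x)$ exactly when at least $k$ trees output $F(x)$ on $y$. Sufficient reasons and majoritary reasons thus coincide. ∎

## 6 CONCLUSION

Under rETH, and allowing polylogarithmic factors in the size of the forest, the optimal exponent of the number of trees for approximating minimum-size majoritary reasons is $1/3$. Restricting explanations to the decision paths does not change it, and neither does requiring monotone trees.

The lower bound uses a randomized subexponential reduction and allows trees of size superpolynomial in $m$. It does not establish NP-hardness of the cube-root ratio, and it does not determine the best exponent when the forest size is a fixed polynomial in $m$. We also leave open whether the factor $\log m$ in Theorem 1 can be removed.

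## References

[1] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. Trading complexity for sparsity in random forest explanations. In *Proc. of AAAI'22*, 2022.

[2] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *Proc. of NeurIPS'20*, 2020.

[3] S. Bassan, X. Huang, and G. Katz. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026.

[4] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

[5] L. Bounia. Using submodular optimization to approximate minimum-size abductive path explanations for tree-based models. In *Proc. of UAI'25*, pages 388–397, 2025.

[6] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *Proc. of SODA'17*, 2017. arXiv:1611.07866.

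[7] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In *Proc. of APPROX'23*, 2023. arXiv:2302.00213.

[8] S. Dimant and S. O. Krumke. On approximating partial scenario set cover. *Theoretical Computer Science*, 2025.

[9] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[10] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *Proc. of ITCS'18*, 2018. arXiv:1805.03867.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[12] O. Janzer. Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles. *Israel Journal of Mathematics*, 253, 2023.

[13] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4), 1975.

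[14] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

[15] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: A parameterized complexity analysis. In *Proc. of KR'24*, 2024. arXiv:2407.15780.
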